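# How Much Can Adaptive Restarts Help in Non-stationary Linear Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies linear bandits whose parameter drifts along a path of length $P_T$ over $T$ rounds. Zhao et al. (2021) proved that periodically restarted LinUCB has dynamic regret $\tilde O(T^{3/4}P_T^{1/4})$, above the $\Omega(T^{2/3}P_T^{1/3})$ lower bound. They asked whether restart times chosen by a statistical test would do better. We determine the best regret that any such test can achieve. The answer depends on how quickly the action sets can react to the learner. If they react with a delay of $D$ rounds, then in fixed dimension $d\ge4$ and for $1\le P_T\le T$ the best regret is
$$\tilde\Theta\big(T^{2/3}P_T^{1/3}+T^{3/4}P_T^{1/4}D^{-1/8}\big).$$
The lower bound holds for every randomized, history-dependent rule for discarding the oldest data. For adaptive action sets, therefore, no test improves on a fixed period. For oblivious action sets, a new test based on convex body chasing gives unmodified LinUCB the optimal rate without knowledge of $P_T$, while every deterministic or data-independent restart rule stays at $T^{3/4}P_T^{1/4}$.

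## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks a vector $X_t$ from an action set $\mathcal X_t$ and receives a noisy linear reward. When the unknown parameter is constant, the optimistic least squares algorithm LinUCB has regret $\tilde O(d\sqrt T)$, even if the action sets depend on its earlier choices (Abbasi-Yadkori et al., 2011).

In the non-stationary model of Cheung et al. (2019), the parameter $\theta_t$ moves, and its movement is measured by the path-length $P_T=\sum_{t=2}^T\|\theta_t-\theta_{t-1}\|_2$. Every algorithm has worst-case dynamic regret $\Omega(T^{2/3}P_T^{1/3})$. The usual response to drift is to keep LinUCB and make it forget.

Zhao et al. (2021) showed that the analyses claiming the optimal rate for this approach were flawed. Their Theorem 4 uses two nearly parallel actions to show that least squares on $H$ samples can amplify drift by a factor of order $\sqrt H$. They repaired the analysis and obtained $\tilde O(T^{3/4}P_T^{1/4})$ for RestartUCB, which restarts LinUCB every $H$ rounds. That result is stated for a fixed action set, but its proof applies unchanged to adaptively chosen sets. In their Section 3.2 they ask whether adaptive epoch lengths, driven by statistical detection, give a better guarantee.

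There is reason to hope so. An oracle that knows the parameters can place restarts so that LinUCB attains the optimal rate (Proposition 1). The question is whether good restart times can be found from data. We answer it with three results.

- **No test helps against adaptive action sets.** Every rule for discarding the oldest data has regret $\tilde\Omega(T^{3/4}P_T^{1/4})$, even if it is randomized, remembers everything and knows the path-length budget. If the action sets react with delay $D$, the bound becomes $\tilde\Omega(T^{3/4}P_T^{1/4}D^{-1/8})$.
- **A suitable test matches the lower bound for every delay.** Our rule, AnchorUCB, restarts at random times and whenever a slowly moving point leaves the confidence ellipsoid. For oblivious action sets, including a fixed one, it has regret $\tilde O(d\,T^{2/3}(1+P_T)^{1/3})$ without knowing $P_T$.
- **Randomization and data are both needed.** Deterministic rules and data-independent restart schedules have regret $\tilde\Omega(T^{3/4}P_T^{1/4})$ even for oblivious action sets.

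Section 2 reviews related work. Section 3 states the results, Section 4 proves them, and Section 5 concludes. Appendix A collects the cited tools.

## 2 Related Work

Cheung et al. (2019) introduced sliding-window LinUCB and the bandits-over-bandits tuning method, and Russac et al. (2019) introduced a discounted version. Corrected analyses by Touati and Vincent (2020) and Zhao et al. (2021) give the rate $T^{3/4}P_T^{1/4}$. Wang et al. (2023) improved its dependence on $d$.

The optimal rate has been reached by leaving this family of algorithms. For a fixed action set, MASTER (Wei and Luo, 2021) pauses and resumes many copies of LinUCB. Hu et al. (2026) use reductions to misspecified linear bandits. Neither work determines what can be gained by choosing when a single copy of LinUCB forgets. Detection-based methods (Besson et al., 2022; Gerogiannis et al., 2026) add forced exploration and are analyzed for well-separated abrupt changes.

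Two negative results are close to ours. Lattimore et al. (2020, Appendix E) show that unmodified LinUCB fails under misspecification when the action sets change. Mendelson and Tadmor (2025) prove a $T^{2/3}$ lower bound for multi-armed sliding-window UCB with any fixed window, using a small gap to make forgetting costly. We borrow the idea of misleading the estimator from the first, the small gap from the second, and the nearly parallel actions from Zhao et al. (2021). Our new task is to hide the drift from every test, including one that restarts in order to check a doubtful estimate. We know of no earlier lower bound above $T^{2/3}P_T^{1/3}$ for data-dependent restarts.

Our upper bound uses random re-examination of old conclusions, as do Auer et al. (2019) and Wei and Luo (2021). Gerogiannis et al. (2024) study random restarts without a test. Bubeck et al. (2019b) used convex body chasing to form loss predictions in adversarial linear bandits. We use it to choose the null hypothesis of a change detector.

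## 3 Our Results

### 3.1 Problem Setup

**Setting.** Let $T\ge2$, and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. In round $t$ the learner sees a nonempty compact set $\mathcal X_t\subseteq\mathbb B$, pulls $X_t\in\mathcal X_t$, and receives $r_t=\langle X_t,\theta_t\rangle+\eta_t$. With $h_t(\theta)=\max_{x\in\mathcal X_t}\langle x,\theta\rangle$, the expected dynamic regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(h_t(\theta_t)-\langle X_t,\theta_t\rangle\big).$$
The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$, and $\lesssim,\gtrsim$ hide absolute constants.

**Assumptions.** The parameters $\theta_t\in\mathbb B$ are fixed in advance. Given the past and $X_t$, the noise $\eta_t$ is centered and $1$-sub-Gaussian. Let $\mathcal F_t$ contain everything up to the end of round $t$, including the learner's coins, and let $\mathcal F_t$ be trivial for $t\le0$. The action sets have *delay* $D\in\mathbb N$ if $\mathcal X_t$ is $\mathcal F_{t-D}$-measurable. Thus $D=1$ gives *adaptive* sets and $D\ge T$ gives *oblivious* sets.

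**Forgetting rules.** For a possibly empty interval $I$ of rounds, put
$$V_I=I_d+\sum_{s\in I}X_sX_s^\top,\qquad \hat\theta_I=V_I^{-1}\sum_{s\in I}r_sX_s.$$
Given inputs $S\ge1$ and $\delta\in(0,1)$, let
$$\rho_n=\sqrt{2\log(1/\delta)+d\log(1+n/d)},\qquad \beta_n=S+\rho_n.$$
This is the radius of Zhao et al. (2021) with regularizer $1$. In every round, LinUCB with window $W_t=[\tau_t,t-1]$ pulls a maximizer over $\mathcal X_t$ of
$$\mathrm{UCB}_t(x)=\langle x,\hat\theta_{W_t}\rangle+\beta_{|W_t|}\|x\|_{V_{W_t}^{-1}}.$$
Ties are broken by a fixed rule.

A *forgetting rule* chooses $\tau_t\in[\tau_{t-1},t]$, with $\tau_1=1$. It may use the entire history, including discarded samples, as well as the current set $\mathcal X_t$ and private randomness. It is a *restart rule* if always $\tau_t\in\{\tau_{t-1},t\}$. An *epoch* is then a maximal interval on which $\tau_t$ is constant. Forgetting rules include periodic restarts, their bandits-over-bandits tuning, sliding windows, and restarts triggered by any change detector.

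**Estimate error.** For an interval $I$ of $n$ rounds, define
$$\Phi_I(w)=\max\Big\{\|w-\hat\theta_I\|_{V_I},\ \frac1{\sqrt{n+1}}\sum_{s\in I}\big(\langle X_s,w\rangle-r_s\big)\Big\}.$$
This function is convex and $\sqrt{n+1}$-Lipschitz. Let $\mathcal G$ be the event that every interval $I\subseteq[T]$ satisfies
$$\Big\|\sum_{s\in I}\eta_sX_s\Big\|_{V_I^{-1}}\le\rho_{|I|}
\quad\text{and}\quad
\Big|\sum_{s\in I}\eta_s\Big|\le\rho_{|I|}\sqrt{|I|+1}.$$
The following estimate is standard in work on misspecification (see Zanette et al., 2020).

**Lemma 1.** *We have $\Pr(\mathcal G)\ge1-2T\delta$. On $\mathcal G$, every interval $I$ of $n\ge0$ rounds and every $\theta\in\mathbb R^d$ satisfy*
$$\Phi_I(\theta)\le\|\theta\|_2+\rho_n+\sqrt n\,\max_{s\in I}\|\theta_s-\theta\|_2,$$
*where the last term is zero if $n=0$.*

### 3.2 Lower Bounds

In both theorems below, $d\ge4$, $S\ge1$, $\delta\le1/(4T)$ and $1\le P\le T$. The rule may depend on all of these and on $D$.

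**Theorem 1.** *For every delay $D$ and every forgetting rule, there is an environment with delay $D$, path-length $P_T\le P$, standard Gaussian noise and at most three actions per round, in which*
$$\mathrm{Reg}_T\gtrsim\frac S{\beta_T}\Big(T^{2/3}P^{1/3}+T^{3/4}P^{1/4}D^{-1/8}\Big).$$

**Remark 1.** For fixed $d$ and $\delta=T^{-O(1)}$, we have $S/\beta_T=\Omega(1/\sqrt{\log T})$ uniformly in $S\ge1$. Enlarging the confidence radius through $S$ therefore does not avoid the bound.

**Theorem 2.** *Consider either (a) a deterministic forgetting rule, or (b) a restart rule whose restart times are drawn in advance from any distribution. There is an environment with oblivious action sets and $P_T\le P$ in which*
$$\mathrm{Reg}_T\gtrsim\frac S{\beta_T\log T}\,T^{3/4}P^{1/4}.$$
*The noise is zero in case (a) and standard Gaussian in case (b).*

### 3.3 AnchorUCB Algorithm

A small drift can move $\hat\theta_I$ far from the true parameter while the data in $I$ look stationary. We therefore test the data against a point $w$, the *anchor*, which is kept across epochs. When the data reject the anchor, we restart and update it.

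Setting the new anchor to $\hat\theta_I$ would inherit the amplified error. We instead use an online algorithm, CHASE, which receives convex penalties and returns points of $\mathbb B$. Its total movement plus penalty is within a factor $\kappa=O(\sqrt{d\log T})$ of the best possible in hindsight (Lemma 9).

**Algorithm 1 (AnchorUCB).** The input is $H\in[1,T]$. Set $S=1+\sqrt d$, $\delta=T^{-3}$, $w=0$, $Z=1$ and $\tau=1$. For $t=1,\dots,T$:

1. Set $p_t=\max\{1/H,(Z/T)^{2/3}\}$. Draw $\zeta_t$ uniformly from $[0,1]$, independently of the past. If $\zeta_t\le p_t$, set $\tau=t$.
2. Pull the LinUCB action for the window $[\tau,t-1]$ and observe $r_t$.
3. Let $I=[\tau,t]$ and $n=|I|$. If $\Phi_I(w)>\beta_n$, raise an *alarm*:
   - send $f=(\Phi_I-1-\rho_n)_+/\sqrt{n+1}$ to CHASE and replace $w$ by its answer;
   - increase $Z$ by $1/\sqrt n$ and set $\tau=t+1$.

In step 1 we have $1\le Z\le t$, so $T^{-2/3}\le p_t\le1$. The anchor affects the actions only through the restart times.

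### 3.4 Theoretical Guarantees

**Theorem 3.** *In every environment with delay $D$, AnchorUCB satisfies*
$$\mathrm{Reg}_T\le\tilde O\Big(d\,T^{2/3}(1+P_T)^{1/3}+\frac{dT}{\sqrt H}+\frac{\min\{dT,\ \sqrt d\,H^{3/2}P_T\}}{\sqrt D}\Big).\tag{1}$$
*In particular:*

*(a) With $H=T$, which needs no knowledge of $P_T$ or $D$, the regret is $\tilde O(d\,T^{2/3}(1+P_T)^{1/3})$ whenever $D\ge(T/(1+P_T))^{2/3}$.*

*(b) If $P\ge\max\{1,P_T\}$ and $P\le T$, the choice $H=\min\{T,(dD)^{1/4}\sqrt{T/P}\}$ gives*
$$\mathrm{Reg}_T\le\tilde O\big(d\,T^{2/3}P^{1/3}+d^{7/8}T^{3/4}P^{1/4}D^{-1/8}\big).$$

Theorems 1 and 3(b) together give our main conclusion.

**Corollary 1.** *Fix $d\ge4$, and let $S=1+\sqrt d$ and $\delta=T^{-3}$. For $1\le P\le T$ and $D\ge1$,*
$$\inf_{\text{forgetting rules}}\ \sup_{\text{delay }D,\ P_T\le P}\mathrm{Reg}_T
=\tilde\Theta\big(T^{2/3}P^{1/3}+T^{3/4}P^{1/4}D^{-1/8}\big).$$
*The same holds when the infimum is restricted to restart rules.*

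The second term is the cost of finding restart times from data. It disappears when an oracle supplies them.

**Proposition 1.** *With the same $S$ and $\delta$, there is a restart schedule depending only on $\theta_1,\dots,\theta_T$ whose regret is $\tilde O(d\sqrt T+d^{5/6}T^{2/3}P_T^{1/3})$ for every delay.*

**Remark 2.** The $T^{3/4}$ lower bounds use changing action sets. They do not cover algorithms that override the LinUCB action or resume an earlier window. AnchorUCB applies to fixed and changing sets alike, but CHASE stores past penalties, so it does not keep the constant memory of RestartUCB.

## 4 Analysis

### 4.1 Proof of Lemma 1

Apply Lemma 7 from each of the $T$ starting rounds, once to the vectors $X_s$ and once to the constant scalar $1$. Since $\log(1+n)\le d\log(1+n/d)$, a union bound gives $\Pr(\mathcal G)\ge1-2T\delta$.

Let $z_s=\langle X_s,\theta_s-\theta\rangle$ for $s\in I$, and let $A$ be the matrix with rows $X_s^\top$. Then
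$$V_I(\hat\theta_I-\theta)=-\theta+\sum_{s\in I}\eta_sX_s+A^\top z.$$
We have $V_I\succeq I_d$ and $AV_I^{-1}A^\top\preceq I_n$. On $\mathcal G$, it follows that $\|\hat\theta_I-\theta\|_{V_I}\le\|\theta\|_2+\rho_n+\|z\|_2$. The second entry of $\Phi_I(\theta)$ equals $-\sum_{s\in I}(z_s+\eta_s)/\sqrt{n+1}$, which is at most $\|z\|_2+\rho_n$. Finally, $\|z\|_2\le\sqrt n\max_{s\in I}\|\theta_s-\theta\|_2$. ∎

### 4.2 Proof of Theorem 1

We build a stationary environment and several drifting ones that produce the same observations. Forgetting is costly in the stationary one, and not forgetting is costly in the others.

**Parameters and actions.** Write $\beta=\beta_T$. For an integer $N\ge2500\beta^2D$, put
$$\alpha=\frac{6\beta}{\sqrt N},\qquad \gamma=\frac{2\beta}{\sqrt N},\qquad \Delta=\frac S{8\sqrt N},$$
and define
$$\theta^\circ=-\tfrac14e_2-\gamma e_3-\Delta e_4,\qquad
\theta^\pm=\theta^\circ+\tfrac12e_2\mp\alpha e_1,\qquad
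x_\pm=\tfrac12e_1\pm\alpha e_2.$$
Then $\alpha<1/8$, $\gamma\le1/(25\sqrt D)$ and $\|\theta^\circ\|_2\le1/2$, and all these vectors lie in $\mathbb B$. Moreover,
$$\langle x_+,\theta^+\rangle=\langle x_+,\theta^\circ\rangle,\qquad
\langle x_-,\theta^-\rangle=\langle x_-,\theta^\circ\rangle.\tag{2}$$
The actions $0,e_3,e_4$ have the same means under all three parameters. The mean of $e_2$ is $-1/4$ under $\theta^\circ$ and $+1/4$ under $\theta^\pm$.

**Lemma 2.** *Suppose that $\theta_t\equiv\theta^\circ$ and that every action lies in $\mathrm{span}(e_1,e_2)\cup\{e_3,e_4\}$. On $\mathcal G$, the following hold in every round.*

*(a) $\mathrm{UCB}_t(e_2)\le2\beta$. If $W_t$ contains at least $N$ pulls of each of $x_+$ and $x_-$, then $\mathrm{UCB}_t(e_2)<0$.*

*(b) If $W_t$ contains at least $N$ pulls of $e_3$, then $\mathrm{UCB}_t(e_3)<0$. If it contains fewer than $D$, then $\mathrm{UCB}_t(e_3)>S/(4\sqrt D)$.*

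*(c) If $W_t$ contains fewer than $12N$ pulls of $e_4$, then $\mathrm{UCB}_t(e_4)>0$.*

*Proof.* Let $V=V_{W_t}$. Lemma 1 gives $\|\hat\theta_{W_t}-\theta^\circ\|_V\le\frac12+\rho_{|W_t|}$. Hence, for every $x$,
$$\tfrac S2\|x\|_{V^{-1}}\le\mathrm{UCB}_t(x)-\langle x,\theta^\circ\rangle\le2\beta\|x\|_{V^{-1}}.$$
The first claim of (a) follows from $V\succeq I_d$. Under the hypothesis of the second, $V\succeq I_d+2N\alpha^2e_2e_2^\top$, so $\mathrm{UCB}_t(e_2)\le-\frac14+\frac1{3\sqrt2}<0$.

The matrix $V$ is block diagonal. If $W_t$ contains $j$ pulls of $e_i$, where $i\in\{3,4\}$, then $\|e_i\|_{V^{-1}}=(1+j)^{-1/2}$. Claims (b) and (c) now follow from
$$-\gamma+\frac{2\beta}{\sqrt{N+1}}<0,\qquad
-\gamma+\frac S{2\sqrt D}>\frac S{4\sqrt D},\qquad
-\Delta+\frac S{2\sqrt{12N}}>0.\qquad∎$$

Assume first that $D\le(T/P)^{2/3}$, so the second term in Theorem 1 dominates. Set
$$\ell=(T/P)^{1/2}D^{1/4},\qquad N=\lceil2500\beta^2\ell\rceil,\qquad a=\frac S{8\beta\sqrt D}.$$
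Then $\ell\ge D$, and we must prove
$$\mathrm{Reg}_T\gtrsim\frac S\beta\cdot\frac T{\sqrt\ell}.\tag{3}$$
This part of the proof works for any i.i.d. $1$-sub-Gaussian noise.

If $T<5N$, offer $\{0,e_4\}$ in every round under $\theta^\circ$. By Lemma 2(c) and $\Pr(\mathcal G)\ge1/2$, the regret is at least $T\Delta/2$, which gives (3). So assume $M=\lfloor T/(5N)\rfloor\ge1$.

**The action sets.** Use $M$ cycles, each made of five phases of $N$ rounds. Offer $\{0\}$ in any remaining rounds.

| Phase | Action set |
|---|---|
| 1 | $\{e_3\}$ |
| 2 | $\{x_+\}$ |
| 3 | $\{x_-\}$ |
| 4 | $\{0,e_3,ae_2\}$ while the offer is open, and $\{0\}$ afterwards |
| 5 | $\{0,e_4\}$ |

In round $t$ of phase 4, the offer is open unless $e_3$ was pulled in some round $s\le t-D$ of that same phase. These sets have delay $D$.

Only the action $ae_2$ could reveal the drift. The action $e_3$ guards it, because a window that has lost any of phases 2 and 3 has also lost all of phase 1.

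**Lemma 3.** *Under $\theta_t\equiv\theta^\circ$ and on $\mathcal G$, the action $ae_2$ is never pulled. In each cycle, either $0$ is pulled throughout phase 4 with the offer open, or $e_4$ is pulled throughout phase 5.*

*Proof.* Consider a round $t$ in which the offer is open. If $W_t$ contains all of phases 2 and 3 of the current cycle, Lemma 2(a) gives $\mathrm{UCB}_t(ae_2)<0=\mathrm{UCB}_t(0)$. Otherwise $W_t$ starts after phase 1. All its pulls of $e_3$ then come from the current phase 4, and there are at most $D-1$ of them because the offer is open. In this case Lemma 2 gives
$$\mathrm{UCB}_t(ae_2)\le2\beta a=\frac S{4\sqrt D}<\mathrm{UCB}_t(e_3).$$
This proves the first claim.

If $e_3$ is never pulled in phase 4, the first alternative holds. If it is pulled in round $t$ of phase 4, then by Lemma 2(b) the window $W_t$ does not contain all of phase 1. Since $\tau$ is nondecreasing, the windows in phase 5 contain no round of an earlier cycle. Lemma 2(c) then gives the second alternative. ∎

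**The drifting environments.** Let $k=\min\{M,\lfloor P/(8\alpha)\rfloor\}$, which is at least $1$. Form $\lfloor M/k\rfloor$ disjoint groups of $k$ consecutive cycles. They cover at least $M/2$ cycles.

To each group we associate an environment with the same rule for the action sets and the following parameters:

- $\theta^\circ$ before the group;
- $\theta^+$ in phases 1–2 and $\theta^-$ in phases 3–5 of each cycle of the group;
- $\theta^-$ after the group.

Its path-length is at most $\frac12+\alpha+2\alpha(2k-1)\le P$.

Run this environment and the stationary one with the same noise and the same private randomness. Suppose that $\mathcal G$ holds in the stationary run. By (2) and Lemma 3, every action pulled in that run up to the end of the group has the same mean in both environments. By induction over rounds, the two runs have identical action sets, windows, actions and rewards up to the end of the group.

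Let $q_i$ be the probability, in the stationary run, that $\mathcal G$ holds and cycle $i$ satisfies the first alternative of Lemma 3. There are two cases.

*Case 1: in every group, the average of $q_i$ is below $1/4$.* Since $\Pr(\mathcal G)\ge1/2$, the second alternative holds in at least $M/8$ cycles in expectation. The stationary environment has regret at least $MN\Delta/8\gtrsim ST/\sqrt N$, which gives (3).

*Case 2: in some group, the average is at least $1/4$.* In that group's environment, the action $ae_2$ has mean $a/4$ throughout the group. The regret is therefore at least
$$\frac k4\cdot\frac{Na}4\gtrsim\frac S{\beta\sqrt D}\min\Big\{T,\frac{PN^{3/2}}\beta\Big\}
\ge\frac S\beta\min\Big\{\frac T{\sqrt D},\frac{P\ell^{3/2}}{\sqrt D}\Big\}=\frac S\beta\cdot\frac T{\sqrt\ell}.$$
The last step uses $\ell\ge D$ and $P\ell^2=T\sqrt D$. This proves (3).

**Long delays.** If $D>(T/P)^{2/3}$, the first term in Theorem 1 dominates, and the block argument of Besbes et al. (2014) applies. Offer $\{e_1,-e_1\}$ in every round. On blocks of length $m=\lceil(T/P)^{2/3}\rceil$, use the parameters $\pm e_1/(2\sqrt m)$ with independent uniform signs. The path-length is at most $Tm^{-3/2}\le P$.

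Fix the signs of all blocks but one. Up to any round of that block, the two possible laws of the history have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, each round is played wrongly with probability at least $1/4$. Some sign sequence therefore gives regret at least $T/(4\sqrt m)\gtrsim T^{2/3}P^{1/3}$. ∎

### 4.3 Proof of Theorem 2

Take $\ell$ and $N$ from Section 4.2 with $D=1$.

**Case (a).** Apply the proof of (3) with zero noise. The stationary run is deterministic, so its sequence of action sets can be fixed in advance and used in all the environments. The coupling and the regret bounds are unchanged.

**Case (b).** Let $L=1+\lfloor\log_2T\rfloor$. There is a power of two $K$ such that the epochs with length in $[K,2K)$ cover at least $T/L$ rounds in expectation. Call these epochs *typical*. Conditional on the schedule, $\mathcal G$ still has probability at least $1/2$.

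If $K\le6N$, offer $\{0,e_4\}$ throughout under $\theta^\circ$. Lemma 2(c) applies in all typical epochs and gives regret at least $\Delta T/(2L)$, as required.

Otherwise, increase $N$ to $\lfloor K/6\rfloor$ and redefine $\alpha,\theta^\circ,\theta^\pm,x_\pm$ accordingly. Now $6N\le K<12N$. Cut time into $M=\lfloor T/(3N)\rfloor$ slots of length $3N$ and a remainder. Let $q_i$ be the probability that slot $i$ lies inside a typical epoch. Every typical epoch contains a slot, so
$$\sum_iq_i\ge\frac T{2KL}\ge\frac M{8L}.$$
Choose a residue class modulo $9$ that carries at least a ninth of this sum. Keep its $k=\lfloor P/(8\alpha)\rfloor$ slots with the largest $q_i$, or all its slots if there are fewer. The kept slots have total probability at least $\min\{k,M\}/(72L)$.

In each kept slot, offer $\{x_+\}$, $\{x_-\}$ and $\{0,e_2\}$, in that order, for $N$ rounds each. Offer $\{0\}$ elsewhere. Use $\theta^+$ while $x_+$ is offered and $\theta^-$ at all other times. The path-length is at most $4k\alpha\le P$.

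Kept slots are separated by at least $24N>2K$ rounds, so a typical epoch containing one meets no other. Compare with the run under $\theta^\circ$ that has the same sets, schedule and noise. On the event $\mathcal G$ for that run, Lemma 2(a) shows that $e_2$ is not pulled in such an epoch. Both runs begin the epoch with an empty window, so by (2) they agree throughout it. The drifting run thus loses $N/4$ in the slot. Hence
$$\mathrm{Reg}_T\gtrsim\frac{N\min\{k,M\}}L\gtrsim\frac{\min\{PN^{3/2}/\beta,\ T\}}L\ge\frac T{L\sqrt\ell}.\qquad∎$$

### 4.4 Proof of Theorem 3 and Proposition 1

For an interval $I=[s,t]$, let $P(I)=\sum_{u=s}^{t-1}\|\theta_{u+1}-\theta_u\|_2$. Call $I$ *calm* if $P(I)\sqrt{|I|}\le\sqrt d$. Single rounds are calm, and so are subintervals of calm intervals. We will use Hölder's inequality in the form
$$\sum_i\sqrt{n_i}\le\Big(\sum_in_i\Big)^{2/3}\Big(\sum_in_i^{-1/2}\Big)^{1/3}.\tag{4}$$

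We first charge the alarms to the path-length.

**Lemma 4.** *On $\mathcal G$, the counter $Z$ never exceeds $\bar Z=1+\kappa\sqrt{2/d}\,(1+2P_T)=\tilde O(1+P_T)$.*

*Proof.* Let the $j$-th alarm end the epoch $I_j$, of length $n_j$. Let $f_j$ be its penalty and $y_j$ the answer of CHASE, with $y_0=0$. The penalty is convex, nonnegative and $1$-Lipschitz. Since $\beta_n-1-\rho_n=\sqrt d$, the alarm condition gives
$$\sqrt{\frac d{2n_j}}\le f_j(y_{j-1})\le f_j(y_j)+\|y_j-y_{j-1}\|_2.$$
Let $u_j$ be the true parameter in the last round of $I_j$, with $u_0=0$. Lemma 1 gives $f_j(u_j)\le P(I_j)$. The intervals $I_j$ are disjoint, so the sequence $(u_j)$ has total penalty at most $P_T$. Its total movement is at most $1+P_T$. Summing the display over $j$ and applying Lemma 9 proves the claim. ∎

**Regret within an epoch.** Let $C_t=\{\theta:\|\theta-\hat\theta_{W_t}\|_{V_{W_t}}\le\beta_{|W_t|}\}$. For $\theta,\theta'\in C_t$, the choice of $X_t$ gives
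$$h_t(\theta)\le\mathrm{UCB}_t(X_t)\le\langle X_t,\theta'\rangle+b_t,\qquad b_t=2\beta_T\|X_t\|_{V_{W_t}^{-1}}.\tag{5}$$
By Lemma 8, the sum of $b_t$ over the first $m$ rounds of an epoch is at most $B\sqrt m$, where
$$B=2\beta_T\sqrt{2d\log(1+T/d)}=\tilde O(d).$$
Note that $B\ge2\beta_T\ge2$.

Let $w_t$ be the anchor at the start of round $t$. Both $w_t$ and $p_t$ are $\mathcal F_{t-1}$-measurable and constant within each epoch. We always have $w_t\in C_t$. In the first round of an epoch this follows from $\|w_t\|_2\le1$, and later from the absence of an alarm.

Define the *deficit* of a point $w\in\mathbb B$ by
$$g_t(w)=\big(h_t(\theta_t)-h_t(w)\big)_+\in[0,2],\qquad G_I(w)=\sum_{t\in I}g_t(w).$$

**Lemma 5.** *On $\mathcal G$, every epoch $\mathcal E$ with anchor $w$ satisfies:*

*(a) $\sum_{t\in\mathcal E}\big(h_t(\theta_t)-\langle X_t,\theta_t\rangle\big)\le G_{\mathcal E}(w)+3B\sqrt{|\mathcal E|}$;*

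*(b) $G_J(w)\le B\sqrt{|J|}$ for every calm initial segment $J$ of $\mathcal E$.*

*Proof.* Let $n=|\mathcal E|$. By (5) with $\theta=\theta'=w$, the regret of round $t$ is at most $g_t(w)+b_t+\langle X_t,w-\theta_t\rangle$. No alarm occurs in the first $n-1$ rounds of the epoch. Over those rounds, the second entry of $\Phi$ and the event $\mathcal G$ give
$$\sum\langle X_t,w-\theta_t\rangle=\sum\big(\langle X_t,w\rangle-r_t\big)+\sum\eta_t\le2\beta_T\sqrt n.$$
The last round adds at most $2$ to this sum. This proves (a).

For $t\in J$, Lemma 1 and calmness give $\theta_t\in C_t$. Then (5) with $\theta=\theta_t$ and $\theta'=w$ gives $g_t(w)\le b_t$, which proves (b). ∎

**Random restarts turn deficits into alarms.** Let $m_s$ be the least positive integer $m\le\min\{D,1/p_s,T-s+1\}$ such that $J=[s,s+m-1]$ is calm and $G_J(w_s)>B\sqrt m$. Put $m_s=\infty$ if there is none, and let $\psi_s=m_s^{-1/2}$.

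The sets $\mathcal X_s,\dots,\mathcal X_{s+D-1}$ are $\mathcal F_{s-1}$-measurable, and hence so is $m_s$. This is the only use of the delay assumption. The algorithm never computes $m_s$.

**Lemma 6.** $\ \mathbb E\sum_{s=1}^T\psi_s\lesssim T^{2/3}\bar Z^{1/3}$.

*Proof.* Let $A_s$ be the event that $m_s<\infty$, $\zeta_s\le p_s$, and $\zeta_t>p_s$ for all $s<t<s+m_s$. When $m_s$ is finite it is at most $1/p_s$, so
$$\Pr(A_s\mid\mathcal F_{s-1})=p_s(1-p_s)^{m_s-1}\ge p_s/e.$$
Therefore $\mathbb E\sum_s\psi_s\le e\,\mathbb E\sum_s\mathbf 1_{A_s}\psi_s/p_s$.

On $A_s\cap\mathcal G$, an epoch with anchor $w_s$ starts in round $s$. By Lemma 5(b), it cannot last $m_s$ rounds. The restart probability stays at $p_s$ until an alarm, so on $A_s$ no coin ends the epoch that early. The epoch thus ends with an alarm and has length $n<m_s$.

This alarm raises the counter from some value $Z$ to $Z'=Z+n^{-1/2}\le2Z$. Hence
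$$\frac{\psi_s}{p_s}\le T^{2/3}\,\frac{Z'-Z}{Z^{2/3}}\le5T^{2/3}\big(Z'^{1/3}-Z^{1/3}\big).$$
Different rounds $s$ give different alarms. By Lemma 4, $\sum_s\mathbf 1_{A_s}\psi_s/p_s\le5T^{2/3}\bar Z^{1/3}$ on $\mathcal G$. The same sum is always at most $T^{5/3}$, and $\mathcal G$ fails with probability at most $2T^{-2}$. ∎

**The deficit of an arbitrary epoch.** Let $\mathcal E$ be an epoch with length $n$, anchor $w$ and restart probability $p$. We claim that
$$G_{\mathcal E}(w)\lesssim B\Big(\sum_{s\in\mathcal E}\psi_s+n\sqrt p+\frac n{\sqrt D}+\sqrt n+n^{2/3}\big(P(\mathcal E)/\sqrt d\big)^{1/3}\Big).\tag{6}$$
Cut $\mathcal E$ into pieces from left to right. A piece $J=[u,v]$ is closed at the first $v$ for which one of the following holds, and its type is the first condition that holds:

1. $G_J(w)>4B\sqrt{|J|}$;
2. $|J|=\min\{D,\lfloor1/p\rfloor\}$;
3. $v$ is the last round of $\mathcal E$;
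4. $[u,v+1]$ is not calm.

Every piece is calm and has length at most $\min\{D,1/p\}$. It also satisfies $G_J(w)\le4B\sqrt{|J|-1}+2\le5B\sqrt{|J|}$. It remains to bound $\sum\sqrt{|J|}$ for each type.

*Type 1.* At least $|J|/2$ rounds $s\in J$ satisfy $s-u\le|J|/2$. For each of them, the piece was not closed before $s$, so
$$G_{[s,v]}(w)>4B\sqrt{|J|}-4B\sqrt{s-u}>B\sqrt{|J|}.$$
Thus $m_s\le|J|$. It follows that $\sqrt{|J|}\le2\sum_{s\in J}\psi_s$.

*Type 2.* Since $\lfloor1/p\rfloor\ge1/(2p)$, we have $\sqrt{|J|}\le|J|(D^{-1/2}+\sqrt{2p})$.

*Type 3.* There is at most one such piece, and it contributes at most $\sqrt n$.

*Type 4.* Here $|J|^{-1/2}\le\sqrt{2/d}\,P([u,v+1])$. These bounds sum to at most $\sqrt{2/d}\,P(\mathcal E)$, and (4) gives the last term of (6).

This proves (6).

**Summing over epochs.** Put $Q=T^{2/3}\bar Z^{1/3}+T/\sqrt H$. By Lemma 4, $\sum_t\sqrt{p_t}\le Q$ on $\mathcal G$. Hence $\mathbb E\sum_t\sqrt{p_t}\lesssim Q$.

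Next we bound $\sum_{\mathcal E}\sqrt{|\mathcal E|}$. On $\mathcal G$, the epochs ended by alarms contribute at most $T^{2/3}\bar Z^{1/3}$, by (4). The final epoch contributes at most $\sqrt T$. Any other epoch, of length $n$ and restart probability $p$, is ended by the coin of a round $t$ with $p_t=p$. Since $\sqrt n\le n\sqrt p+1/\sqrt p$, these epochs contribute at most
$$\sum_t\sqrt{p_t}+\sum_t\frac{\mathbf 1\{\zeta_t\le p_t\}}{\sqrt{p_t}},$$
whose expectation is $2\,\mathbb E\sum_t\sqrt{p_t}$. Therefore
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{\mathcal E}\sqrt{|\mathcal E|}\Big]\lesssim Q.\tag{7}$$

Let $\bar H=\lceil3H\log T\rceil$. An epoch longer than $\bar H$ requires $\bar H$ consecutive rounds with $\zeta_t>1/H$. This has probability at most $Te^{-\bar H/H}\le T^{-2}$. A non-calm epoch of length $n$ satisfies $n\le n^{3/2}P(\mathcal E)/\sqrt d$. So, outside that event, the non-calm epochs have total length at most
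$$\Lambda=\min\{T,\ \bar H^{3/2}P_T/\sqrt d\}.$$

Now apply Lemma 5(a) to every epoch. Bound the deficit by Lemma 5(b) in calm epochs and by (6) in the others. By Hölder's inequality, the last terms of (6) sum to at most $T^{2/3}(P_T/\sqrt d)^{1/3}$. The exceptional events have total probability at most $3T^{-2}$, and the regret never exceeds $2T$. With Lemma 6 and (7), we obtain
$$\mathrm{Reg}_T\lesssim B\Big(Q+T^{2/3}\big(P_T/\sqrt d\big)^{1/3}+\frac\Lambda{\sqrt D}\Big).$$
This is (1). Parts (a) and (b) of Theorem 3 follow by substituting $H$. ∎

**Proof of Proposition 1.** Cut $[T]$ from left to right into maximal calm intervals, and use these as epochs. On $\mathcal G$, Lemma 1 gives $\theta_t\in C_t$ in every round. By (5) with $\theta=\theta'=\theta_t$, an epoch of length $n$ has regret at most $B\sqrt n$. As for pieces of type 4, all epochs but the last satisfy $\sum n^{-1/2}\le\sqrt{2/d}\,P_T$. By (4), the regret is $\lesssim B\big(\sqrt T+T^{2/3}(P_T/\sqrt d)^{1/3}\big)$. ∎

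## 5 Conclusion

We determined how far the guarantee of RestartUCB can be improved by choosing when to forget. Against adaptive action sets, a fixed period is already optimal among all forgetting rules, in fixed dimension and up to logarithmic factors. A reaction delay $D$ allows an improvement by the factor $D^{1/8}$, until the minimax rate is reached at $D=(T/P_T)^{2/3}$. Reaching that rate by restarts requires both randomization and dependence on the data, and the anchor test with random restarts suffices.

Our bounds do not settle the dependence on $d$ or the range $P_T<1$. It also remains open whether the anchor can be maintained with memory independent of $T$.

## A Technical Lemmas

The first two lemmas are from Abbasi-Yadkori et al. (2011, Theorem 1 and Lemmas 10–11). In both, $X_s\in\mathbb B$ and $V_n=I_d+\sum_{s\le n}X_sX_s^\top$.

**Lemma 7.** *Suppose each $\eta_s$ is centered and $1$-sub-Gaussian given the past and $X_s$. With probability at least $1-\delta$, for all $n$,*
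$$\Big\|\sum_{s\le n}\eta_sX_s\Big\|_{V_n^{-1}}^2\le2\log(1/\delta)+d\log(1+n/d).$$

**Lemma 8.** *For all $n$, $\ \sum_{s\le n}\|X_s\|_{V_{s-1}^{-1}}\le\sqrt{2dn\log(1+n/d)}$.*

The last lemma rests on the convex body chasing theorem of Sellke (2020) and Argue et al. (2020). A player starts at the origin of Euclidean $\mathbb R^k$, receives at most $n$ nonempty compact convex sets one at a time ($n\ge2$), and must move into each. The theorem gives a deterministic online strategy whose total movement is at most $O(\sqrt{k\log n})$ times the least possible in hindsight.

**Lemma 9.** *There is a deterministic online algorithm CHASE with the following property. It receives at most $T$ continuous convex functions $f_j:\mathbb B\to[0,\infty)$ and answers each with a point $y_j\in\mathbb B$. For all $u_j\in\mathbb B$, with $y_0=u_0=0$,*
$$\sum_j\big(f_j(y_j)+\|y_j-y_{j-1}\|_2\big)\le\kappa\sum_j\big(f_j(u_j)+\|u_j-u_{j-1}\|_2\big),\qquad\kappa=O(\sqrt{d\log T}).$$

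*Proof.* We use the epigraph reduction of Bubeck et al. (2019a). On receiving $f_j$, give the chasing strategy in $\mathbb R^{d+1}$ the set
$$\{(y,z):y\in\mathbb B,\ f_j(y)\le z\le\max\nolimits_{\mathbb B}f_j\}.$$
Let $(y_j,z_j)$ be its answer, and then give it the set $\mathbb B\times\{0\}$.

The strategy's total movement is at least $\sum_j\|y_j-y_{j-1}\|_2$. It is also at least $\sum_jz_j\ge\sum_jf_j(y_j)$. The path that visits $(u_j,f_j(u_j))$ and then $(u_j,0)$ serves the same requests, and its length is at most $\sum_j\big(\|u_j-u_{j-1}\|_2+2f_j(u_j)\big)$. The lemma follows with $\kappa$ equal to four times the competitive ratio for $2T$ requests in dimension $d+1$. ∎
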